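# Minimax risk under a computational budget for infinite dimensional input-output problems and the price of separation from kernel methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dilated convolutional neural networks (CNNs) fitted by empirical risk minimization attain dimension-free rates for maps between infinite-dimensional spaces. They also beat kernel methods when the smoothness of each input coordinate is unknown. These guarantees ignore the cost of fitting. We determine how much of the advantage survives a computational budget, for *every* union of $\gamma$-smooth Hilbert balls. The best risk attainable with $n$ samples and $t$ operations is essentially the minimax risk with $n$ samples plus *the risk of the best linear estimator with $t$ samples*. The upper bound uses $t^3$ operations and loses one logarithm. The lower bound holds for all algorithms under exponential hardness of Learning with Errors, with $t^{O(\log\log t)}$ in place of $t$. For gradient training with Gaussian batch noise, the corresponding bound is unconditional and has no such loss. We then treat the two standard classes with hidden important coordinates. Under mixed smoothness the minimax exponent is attainable in polynomial time. Under anisotropic smoothness the minimax rate is polynomial, but no linear estimator and, under the same assumption, no polynomial-time estimator converges at *any* polynomial rate.

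## 1 INTRODUCTION

Speech conversion, text-to-image generation and similar tasks have inputs and outputs so large that it is natural to model both as infinite sequences. A theory of such tasks should explain why they can be learned at all, and why learned features do better than fixed ones.

Nonparametric regression has supplied answers to both questions. Deep networks are nearly minimax optimal over many smoothness classes (Schmidt-Hieber, 2020; Suzuki, 2019; Suzuki & Nitanda, 2021). Okumoto & Suzuki (2022) obtained dimension-free rates for dilated CNNs on $\gamma$-smooth functions of infinitely many variables, and Takakura & Suzuki (2023) did the same for Transformers. Nishimura & Suzuki (2024) allowed infinitely many outputs. They also formed a union of $\gamma$-smooth classes in which the positions of the important coordinates are hidden. Using the convex hull argument of Hayakawa & Suzuki (2020), they showed that CNNs beat all *linear estimators*, such as kernel ridge regression, on this union. Their gap is polynomial, requires the outputs to decay fast enough, and concerns a class that grows with the sample size. For noiseless recovery with unknown anisotropy in fixed dimension, Adcock & Gupta (2026) prove a polylogarithmic gap.

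The network guarantees above concern a global minimizer of the empirical risk. They explain the success of deep learning only if an efficient procedure can do comparably well. That question has been left open for these classes.

Two lines of work bear on it. The first relates restricted algorithms to fixed features. Many orthogonal targets defeat both statistical queries (Blum et al., 1994) and kernels (Kamath et al., 2020). Karchmer & Malach (2025) convert distribution-free gradient learning at limited precision into random-feature approximations of most targets. No general equivalence holds, since gradient methods can greatly outperform fixed features (Abbe et al., 2022; Barzilai, 2026). The second line gives lattice-based lower bounds against all algorithms for particular parametric families, such as periodic neurons (Song et al., 2021) and Gaussian mixtures (Gupte et al., 2022). To our knowledge, neither line characterizes the time-limited risk of a general family of nonparametric classes.

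**Our contributions.** Let $R_*(n)$ be the minimax risk, $R_{\rm lin}(n)$ the minimax risk of linear estimators, and $R(n,t)$ the minimax risk of estimators that use $t$ operations.

1. For an *arbitrary* family of smoothness patterns, we prove
$$R(n,t)\gtrsim R_*(n)+R_{\rm lin}\big(t^{C\log\log t}\big),\qquad R(n,t^3)\lesssim R_*(n)\log t+R_{\rm lin}(t)\quad(n\le t).$$
The first inequality assumes exponential hardness of Learning with Errors (LWE). The constants do not depend on the family. Thus the *sample* complexity of kernel methods measures the *time* complexity of the problem itself.

2. For gradient training of any architecture with Gaussian batch noise, the risk is at least a constant times $R_{\rm lin}(\text{parameters}\times\text{steps}\times\text{batch size})$. No hardness assumption is needed.

3. We compute these risks for the classes used to analyze dilated CNNs. Under anisotropic smoothness, the separation from kernel methods is superpolynomial, on a fixed class and for every output decay rate. Consequently, under LWE, no efficient procedure attains the known CNN rate, or any other polynomial rate.

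## 2 PROBLEM SETTING AND NOTATIONS

We write $\mathbb N_0^\infty$ and $\mathbb Z_0^\infty$ for the finitely supported sequences of nonnegative integers and of integers. Put $|s|=\sum_i s_i$ and $\mathbb T=\mathbb R/\mathbb Z$.

**Problem setting.** We observe $n$ independent copies $(x^{(i)},y^{(i)})$ of
$$Y=f^\circ(X)+\xi .$$
Here $X$ is uniform on $[0,1]^\infty$, $f^\circ=(f^\circ_j)_{j\ge1}$, and the $\xi_j$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $X$. The loss is $\|\hat f-f^\circ\|_2^2=\sum_j\|\hat f_j-f_j^\circ\|_2^2$.

**Notations.** For $s\in\mathbb N_0^\infty$, the block
$$J(s)=\{l\in\mathbb Z_0^\infty:\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}\text{ for all }i\}$$
has $2^{|s|}$ elements. Let $s(l)$ index the block containing $l$. The functions
$$\phi_l(x)=\cos2\pi\langle l,x\rangle+\sin2\pi\langle l,x\rangle$$
form an orthonormal basis bounded by $\sqrt2$. On each block they span the same space as the usual products of sines and cosines. Write $\theta_{jl}=\langle f_j,\phi_l\rangle$.

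Fix $B_2>0$ and $0<r<1$, and put $b_j=B_2j^{-1/r}$.

**Definition 1** (Union of $\gamma$-smooth classes). A *pattern* is a coordinatewise nondecreasing function $\gamma:\mathbb N_0^\infty\to[0,\infty)$ with $\gamma(0)=0$. For a nonempty set $\Gamma$ of patterns, $\mathcal F(\Gamma)$ consists of all $f$ for which some $\gamma\in\Gamma$ satisfies
$$\sum_l4^{\gamma(s(l))}\theta_{jl}^2\le1\quad\text{and}\quad\|f_j\|_2\le b_j\qquad\text{for all }j .$$

This is the class $U((F_{2,2}(\Gamma))^\infty)\cap\mathcal B_r$ of Nishimura & Suzuki (2024), with $\Gamma$ arbitrary and without their sup-norm bound. Remark 7 returns to that bound.

**Definition 2** (Estimators). An estimator is *linear* if
$$\hat f_j(x)=\sum_{i=1}^n\big\langle w_{ji}(x;x^{(1)},\dots,x^{(n)}),\,y^{(i)}\big\rangle$$
with $\ell^2$-valued weights $w_{ji}$.

An estimator has *size $t$* if it is computed by a Boolean circuit of fan-in two with at most $t$ gates, counting input gates. Each input gate reads a random bit, a sign, or a binary digit of weight between $2^{-t}$ and $2^t$. Signs and digits are taken from coordinates of the data or of the test point $x$. The circuit outputs finitely many of the $\hat f_j(x)$ in fixed-point notation, and the others are zero.

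We define $R_*(n)$, $R_{\rm lin}(n)$ and $R(n,t)$ as the infimum of $\sup_{f^\circ\in\mathcal F(\Gamma)}\mathbb E\|\hat f-f^\circ\|_2^2$ over all, linear, and size-$t$ estimators, respectively.

Linear estimators may mix output coordinates, so operator-valued kernels are covered. Size accounts for both training and prediction, and the circuit may depend arbitrarily on $n$ and $\Gamma$. Any polynomial-time algorithm that works on windows of polynomial length has polynomial size, whatever its architecture or optimizer.

**Assumptions.** The lower bound for general algorithms uses the following hypothesis. Let $q_\nu$ be the smallest prime that is at least $\nu^4$.

**Assumption 3** (Exponential hardness of LWE). There is $c_0>0$ such that, for all large $\nu$ and all $d$, no circuit of size $2^{c_0\nu}$ distinguishes
$$(A,\ A^\top u/q_\nu+e\bmod1)\qquad\text{from}\qquad(A,\ v)$$
with advantage greater than $2^{-c_0\nu}$. Here $A\in\mathbb Z_{q_\nu}^{\nu\times d}$, $u\in\mathbb Z_{q_\nu}^\nu$ and $v\in\mathbb T^d$ are uniform, $e\sim\mathcal N(0,\nu^{-6}I_d)$, and all are independent.

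This is a standard assumption (see, e.g., Bangachev et al., 2024). Its parameters lie in the range of Regev's (2009) quantum reduction from worst-case lattice problems with polynomial approximation factors. The best known algorithms take time $2^{\Theta(\nu)}$.

Outside Section 4 and Appendix D, all constants, including thresholds for "large $t$", depend only on $B_2,r,\sigma$ and Assumption 3. In particular, $\Gamma$ may vary with $n$ and $t$.

## 3 ESTIMATION ERROR UNDER A COMPUTATIONAL BUDGET

### 3.1 ESTIMATION ERROR OF LINEAR ESTIMATORS

We first identify the linear risk. Define
$$\Lambda_\gamma(\epsilon)=\{l:2^{-\gamma(s(l))}\ge\epsilon\},\qquad\Lambda(\epsilon)=\bigcup_{\gamma\in\Gamma}\Lambda_\gamma(\epsilon),\qquad N(\epsilon)=|\Lambda(\epsilon)| .$$
Thus $N(\epsilon)$, which may be infinite, counts the frequencies at which some pattern allows amplitude $\epsilon$. Put
$$\epsilon_m=\sup\{\epsilon\in(0,1]:N(\epsilon)\ge m\epsilon^2\}\in[m^{-1/2},1].$$

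**Theorem 1** (Linear minimax risk). For every $\Gamma$ and $m\ge1$, we have $R_{\rm lin}(m)\asymp\epsilon_m^{2-r}$. A kernel smoother with a fixed translation-invariant kernel attains this rate.

The proof is a random-design version of the quadratic hull argument of Donoho et al. (1990).

### 3.2 ESTIMATION ERROR OF GENERAL ALGORITHMS

Our main result is that the same quantity limits every algorithm, however many samples it receives.

**Theorem 2** (Lower bound). Under Assumption 3 there is a constant $C$ such that, for every $\Gamma$, every $n$ and all large $t$,
$$R(n,t)\gtrsim R_*(n)+R_{\rm lin}\big(\lceil t^{C\log\log t}\rceil\big).$$

The proof rests on an alternative. If $N(\epsilon)$ is large, then either one block is large or the frequencies have many different supports. A large block cannot be estimated from the at most $t$ samples that a circuit reads. Many supports give a large family of functions $\cos2\pi\sum_{i\in E}x_i$ inside the class, after scaling. This family can have any combinatorial structure. We show that *every* sufficiently large family of this form is hard to learn under exactly Gaussian observation noise, with only a constant loss in amplitude.

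For the converse, define the ideal risk
$$I_n(f)=\sum_{j,l}\min\{\theta_{jl}^2,1/n\},\qquad I(n)=\sup_{f\in\mathcal F(\Gamma)}I_n(f).$$

**Theorem 3** (Upper bound). For every $\Gamma$, all large $t$ and all $n\le t$,
$$R(n,t^3)\lesssim I(n)\log t+R_{\rm lin}(t)\lesssim R_*(n)\log t+R_{\rm lin}(t).$$

The estimator applies hard thresholding (Donoho & Johnstone, 1994) to the frequencies that the best kernel would use if it had $t$ samples. By Theorem 2, this exhaustive search is nearly optimal among all ways of learning features on these classes.

**Corollary 4** (Tractability is decided by kernel methods). Let $\Gamma$ be arbitrary and $\delta>0$.

(i) If $R_{\rm lin}(m)=O(m^{-\delta})$, then estimators of polynomial size attain risk $O(R_*(n)\log n)$.

(ii) Under Assumption 3, if estimators of polynomial size attain risk $O(n^{-\delta})$, then $R_{\rm lin}(m)\le m^{-c/\log\log m}$ for some $c>0$ and all large $m$.

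### 3.3 ESTIMATION ERROR OF GRADIENT TRAINING

The squared-loss gradient of a network $f_w$ depends on the target only through the numbers $\langle f^\circ,\partial f_w/\partial w_p\rangle$. We use the following white-noise idealization of minibatch training.

In each of $K$ steps, the learner adaptively chooses functions $g_1,\dots,g_P$ with $\|g_p\|_2<\infty$. It receives $(\langle f^\circ,g_p\rangle)_{p\le P}$ plus a fresh centered Gaussian vector with covariance $\sigma^2B^{-1}(\langle g_p,g_{p'}\rangle)_{p,p'}$. This is the covariance that observation noise produces in a fresh batch of size $B$. All other computation is free.

**Theorem 5** (Unconditional lower bound). For every $\Gamma$, every such learner has worst-case risk $\gtrsim R_{\rm lin}(PKB)$ on $\mathcal F(\Gamma)$.

The proof compares training on the target with training on zero, as in Arias-Castro et al. (2013) and Abbe & Sandon (2020).

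**Limitations.** Theorem 2 is conditional, and we do not know whether its factor $\log\log t$ is necessary. The general results concern Hilbert smoothness norms and the uniform design. They are worst-case statements, so they leave room for fast learning of targets whose low-order terms reveal the important coordinates.

## 4 COMPARISON OF DILATED CNNS WITH LINEAR AND EFFICIENT ESTIMATORS

We now apply these results to the classes for which the feature extraction ability of dilated CNNs was established.

**Definition 4** (Hidden important coordinates). Fix $\underline a,Q,\kappa>0$ and $\eta>1$. Let $\mathcal A$ consist of the sequences $a$ such that
$$a_i\ge Q(\log_2i)^\kappa\quad\text{and}\quad a_{(j)}\ge\underline a\,j^\eta\qquad\text{for all }i,j,$$
where $(a_{(j)})$ is the increasing rearrangement. Put $a_j^*=\max\{\underline aj^\eta,Q(\log_2j)^\kappa\}$.

(i) For *mixed smoothness*, take $\kappa=1$, $\Gamma=\{s\mapsto\sum_ia_is_i:a\in\mathcal A\}$ and $a^\dagger=\underline a$.

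(ii) For *anisotropic smoothness*, take $\Gamma=\{s\mapsto\max_ia_is_i:a\in\mathcal A\}$ and
$$a^\dagger=\Big(\sum_j1/a_j^*\Big)^{-1},\qquad\alpha=\frac1\eta+\frac1\kappa,\qquad\omega=\underline a^{-1/\eta}Q^{-1/\kappa}.$$

For $\kappa=1$, the set $\mathcal A$ is the set $\Gamma(Q)$ of Nishimura & Suzuki (2024), with $Q$ held fixed. In that case $\alpha>1$ always holds.

**Theorem 6** (Rates for mixed and anisotropic smoothness). In both cases,
$$R_*(n)=n^{-\frac{(2-r)a^\dagger}{2a^\dagger+1}+o(1)}.$$

(i) For mixed smoothness, and for anisotropic smoothness with $\alpha\le1$, estimators of polynomial size attain risk $O(R_*(n)\log n)$. Moreover,
$$R_{\rm lin}(n)=n^{-\frac{(2-r)u}{2u+1}+o(1)},\qquad u=\begin{cases}\min\{\underline a,Q\}&\text{(mixed)},\\ a^\dagger&(\text{anisotropic},\ \alpha<1),\\ (1/a^\dagger+\omega)^{-1}&(\text{anisotropic},\ \alpha=1).\end{cases}$$

(ii) For anisotropic smoothness with $\alpha>1$,
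$$R_{\rm lin}(n)=2^{-(2-r+o(1))(\omega^{-1}\log_2n)^{1/\alpha}},$$
and size $\exp(O((\log n)^\alpha))$ suffices to attain the minimax exponent. Under Assumption 3, every estimator of polynomial size has worst-case risk at least
$$\exp\big(-O((\log n\,\log\log n)^{1/\alpha})\big)=n^{-o(1)},$$
and attaining $n^{-\delta}$ for any fixed $\delta>0$ requires size $\exp(\Omega((\log n)^\alpha/\log\log n))$.

The exponent of $R_*$ is the one that Nishimura & Suzuki (2024) obtain for empirical risk minimization over dilated CNNs. Their rates have the same form for the two kinds of smoothness, but the computational behavior is very different.

Under mixed smoothness, a polynomial separation from kernels exists exactly when $Q<\underline a$, and it can be realized efficiently. Under anisotropic smoothness there is a transition at $1/\eta+1/\kappa=1$. Below it, kernels already have the minimax exponent. Above it, feature learning has a superpolynomial advantage in samples and needs superpolynomial time.

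**Remark 7.** (a) The computational lower bounds in Theorem 6(ii) also hold for the spaces $\mathcal F^\gamma_{p,q}$ with any $1\le p,q\le\infty$, under any positive sup-norm bound, and with a single output. They therefore apply to the sparse anisotropic setting of Okumoto & Suzuki (2022).

(b) The separation theorem of Nishimura & Suzuki (2024) takes $Q\asymp1/\log n$. On that class $R_{\rm lin}(n)\asymp1$ for both kinds of smoothness, so linear estimators are not even uniformly consistent.

Both statements are proved in Appendix D.

## 5 CONCLUSION

On any union of $\gamma$-smooth Hilbert balls, the risk is essentially the sum of a term set by the data and a term set by the computation. Under exponential hardness of LWE, the second term is the learning curve of the best kernel method, with time in the role of sample size. A separation from kernel methods obtained by hiding the smoothness pattern is thus also a lower bound on training time. To explain efficient learning in the anisotropic setting, one needs assumptions beyond smoothness, such as hierarchical targets or informative input distributions. Two questions remain: (i) whether the factor $\log\log t$ can be removed, and (ii) what form the general law takes for non-Hilbert smoothness norms.

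# A PROOFS OF THEOREMS 1 AND 5

We begin with facts used in all the appendices. Splitting the sum at $j\asymp\epsilon^{-r}$ gives
$$\Phi(\epsilon):=\sum_j\min\{b_j^2,\epsilon^2\}\asymp\epsilon^{2-r}\qquad(0<\epsilon\le2).$$
The next three facts follow from the definitions and the monotonicity of $N$.

* **(F1)** Let $\gamma\in\Gamma$. If every $f_j$ has frequencies only in $\Lambda_\gamma(\epsilon)$ and $\|f_j\|_2\le\min\{b_j,\epsilon\}$, then $f\in\mathcal F(\Gamma)$.
* **(F2)** If $f\in\mathcal F(\Gamma)$ has pattern $\gamma$, then $\sum_{l\notin\Lambda_\gamma(\epsilon)}\theta_{jl}^2\le\min\{b_j^2,\epsilon^2\}$.
* **(F3)** $N(\epsilon)\ge m\epsilon^2$ for $\epsilon=\epsilon_m/2$, and $N(\epsilon)\le m\epsilon^2$ for $\epsilon=2\epsilon_m$. Here $N(\epsilon)=0$ when $\epsilon>1$.

The variable $Y_j\phi_l(X)$ has mean $\theta_{jl}$ and variance at most $V:=2B_2^2+\sigma^2$.

*Proof of Theorem 1.* For the upper bound, let $\epsilon=2\epsilon_m$. If $b_j>\epsilon$, put
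$$\hat f_j(x)=\frac1m\sum_{i=1}^my_j^{(i)}\sum_{l\in\Lambda(\epsilon)}\phi_l(x^{(i)})\phi_l(x),$$
and otherwise put $\hat f_j=0$. Since $\Lambda(\epsilon)$ is symmetric, the inner sum equals $\sum_{l\in\Lambda(\epsilon)}\cos2\pi\langle l,x-x^{(i)}\rangle$. By (F2) and (F3), an output with $b_j>\epsilon$ has risk at most $\epsilon^2+VN(\epsilon)/m\le(1+V)\epsilon^2$. Any other output has risk at most $b_j^2$. The total is $O(\Phi(\epsilon))$.

For the lower bound, let $\epsilon=\epsilon_m/2$ and $\beta_j=\min\{b_j,\epsilon\}$. Choose a finite set $\Lambda'\subset\Lambda(\epsilon)$ of size $N'\ge m\epsilon^2$. Let $\pi_m$ be the law of
$$f=(\zeta_j\beta_j\phi_l)_{j\ge1},$$
where $l$ is uniform on $\Lambda'$ and the $\zeta_j$ are independent fair signs. By (F1), this prior is supported on $\mathcal F(\Gamma)$. Under it, the coefficients $\theta_{jl}$ with $l\in\Lambda'$ are centered and uncorrelated, with variances $\beta_j^2/N'$.

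Take a linear estimator of finite risk, condition on the inputs, and fix $j$ and $l\in\Lambda'$. Then
$$\langle\hat f_j,\phi_l\rangle=\sum_{i,k}w_{ik}y_k^{(i)}$$
for square-summable weights $w$. In this expression $\theta_{jl}$ has coefficient $c=\sum_iw_{ij}\phi_l(x^{(i)})$, and $c^2\le2m\|w\|^2$. The coefficients and the noise are mutually uncorrelated. Hence the mean squared error for $\theta_{jl}$, averaged over $\pi_m$, is at least
$$(1-c)^2\frac{\beta_j^2}{N'}+\frac{\sigma^2c^2}{2m}\ \ge\ \frac14\min\Big\{\frac{\beta_j^2}{N'},\frac{\sigma^2}{2m}\Big\}\ \gtrsim\ \frac{\beta_j^2}{N'} .$$
Summing over $j$ and $l$ gives $R_{\rm lin}(m)\gtrsim\Phi(\epsilon)$. ∎

*Proof of Theorem 5.* Replacing the functions of each step by an orthonormal basis of their span loses no information. The learner therefore makes at most $PK$ adaptive measurements $\langle f^\circ,g\rangle+\mathcal N(0,\sigma^2/B)$, with $\|g\|_2=1$ and independent noise.

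Let $m=PKB$, $\epsilon=\epsilon_m/2$ and $c=\min\{1,\sigma\}$. Draw $f\sim\pi_m$. For every unit vector $g$,
$$\mathbb E\langle cf,g\rangle^2\le c^2\epsilon^2/N'\le\sigma^2/m .$$
Let $\mathbb P_f$ be the law of the transcript under target $f$. The queries made under $\mathbb P_0$ are independent of $f$, so the chain rule gives
$$\mathbb E_{f}\,{\rm KL}(\mathbb P_0\|\mathbb P_{cf})\le PK\cdot\frac B{2\sigma^2}\cdot\frac{\sigma^2}m=\frac12 .$$
By Pinsker's inequality, some $f$ in the support of $\pi_m$ has ${\rm TV}(\mathbb P_0,\mathbb P_{cf})\le1/2$. Both $0$ and $cf$ lie in the class. Le Cam's two-point bound now gives risk at least $\|cf\|_2^2/16=c^2\Phi(\epsilon)/16$. Theorem 1 completes the proof. ∎

# B PROOF OF THEOREM 2

We use one statistical and one computational lemma.

**Lemma 8.** For every $\Gamma$ and $n$, we have $R_*(n)\gtrsim I(n)\gtrsim1/n$.

**Lemma 9** (Every large family of supports is hard). Under Assumption 3 there is $C_1$ such that the following holds for all large $t$. Let $S$ be a finite set of zero-one sequences, each with exactly $k$ ones, where
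$$1\le k\le\log_2t,\qquad|S|\ge t^{C_1\log\log t}.$$
Let $\beta\in\ell^2$ be nonnegative with $\|\beta\|\le\sigma$, and put $f^l(x)=\beta\cos2\pi\langle l,x\rangle$. Then every estimator of size $t$, with any number of samples, has risk at least $\|\beta\|^2/4$ at some $f^l$ with $l\in S$.

These are proved in B.1 and B.2.

*Proof of Theorem 2.* Clearly $R(n,t)\ge R_*(n)$. Put
$$m=\lceil t^{(C_1+1)\log\log t}\rceil,\qquad\epsilon=\epsilon_m/2,\qquad\beta_j=\min\{b_j,\epsilon\}.$$
By Theorem 1, it remains to show that $R(n,t)\gtrsim\Phi(\epsilon)$. Each $\Lambda_\gamma(\epsilon)$ is a union of blocks, and we distinguish two cases.

*Case 1: some block $J(s)\subset\Lambda(\epsilon)$ has $2^{|s|}\ge t\epsilon^2$.* Put $\theta_{jl}=2^{-|s|/2}\beta_j$ for $l\in J(s)$, and $\theta_{jl}=0$ otherwise. By (F1) this defines $f\in\mathcal F(\Gamma)$. All its squared coefficients are at most $1/t$, so $I_t(f)=\Phi(\epsilon)$. A circuit of size $t$ reads at most $t$ samples. Lemma 8 therefore gives
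$$R(n,t)\ge R_*(t)\gtrsim\Phi(\epsilon).$$

*Case 2: every block in $\Lambda(\epsilon)$ has $2^{|s|}<t\epsilon^2$.* Taking $s=0$ shows that $\epsilon^2>1/t$, so $N(\epsilon)\ge m/t$ by (F3). Also, every block in $\Lambda(\epsilon)$ has $|s|\le h:=\lfloor\log_2t\rfloor$.

Fix a support of size $k$. At most $\binom hk\le t$ vectors $s$ with $|s|\le h$ have this support, and each of their blocks has at most $t$ elements. Thus the frequencies in $\Lambda(\epsilon)$ have at least $m/t^3$ different supports. There are at most $h+1\le t$ possible support sizes. So at least $m/t^4\ge t^{C_1\log\log t}$ supports share one size $k$, and $1\le k\le h$.

Let $S$ be the set of their indicator vectors, reduced to a sufficiently large finite subset if necessary. If $l\in S$ comes from a block $J(s)\subset\Lambda_\gamma(\epsilon)$, then $s(\pm l)=l\le s$ coordinatewise. Monotonicity of $\gamma$ gives $\pm l\in\Lambda_\gamma(\epsilon)$.

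Put $c=\min\{1,\sigma/\|b\|_{\ell^2}\}$. By (F1), $c\beta\cos2\pi\langle l,\cdot\rangle\in\mathcal F(\Gamma)$ for every $l\in S$. Lemma 9 gives $R(n,t)\ge c^2\Phi(\epsilon)/4$. ∎

## B.1 PROOF OF LEMMA 8

Fix $f\in\mathcal F(\Gamma)$ and a finite set $E$ of pairs $(j,l)$. Put $u_{jl}=\min\{|\theta_{jl}|,\sigma/(2\sqrt n)\}$. Every function with coefficients $\pm u_{jl}$ on $E$ and zero elsewhere lies in $\mathcal F(\Gamma)$.

Two such functions that differ in one sign give sample laws with KL divergence $2nu_{jl}^2/\sigma^2\le1/2$, and hence total variation at most $1/2$. Under uniform signs, any estimator therefore gets each sign wrong with probability at least $1/4$. A wrong sign costs at least $u_{jl}^2$. This is Assouad's argument, and it gives
$$R_*(n)\ge\frac14\sum_{(j,l)\in E}u_{jl}^2 .$$
Taking suprema over $E$ and $f$ proves the first inequality. For the second, take $f_1=\min\{1,B_2\}$ and $f_j=0$ for $j>1$. ∎

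## B.2 PROOF OF LEMMA 9

The first ingredient says that a noisy phase is pseudorandom for any large set of supports. It is a torus version of the known hardness of LWE with short secrets of high entropy. We follow the approach of Goldwasser et al. (2010) and Brakerski et al. (2013); see also Micciancio (2018), Brakerski & Döttling (2020) and Gupte et al. (2022). We give a full proof because we need an arbitrary set of secrets, continuous inputs, and noise that does not grow polynomially with the number of samples.

**Lemma 10.** Suppose Assumption 3 holds. For every $C_2$ there is $C_3\ge1$ such that the following holds for large $t$, with $\nu=\lceil C_3\log_2t\rceil$. Let $n,d\le t$. Let $S\subset\{0,1\}^d$ consist of vectors with exactly $k\ge1$ ones, and suppose $|S|\ge t^2q_\nu^\nu$. Put $\tau=(1+k)\nu^{-3}$.

Draw $l$ uniformly from $S$, and then draw $n+1$ independent pairs
$$(x,z),\qquad x\sim{\rm Unif}(\mathbb T^d),\quad z=\langle l,x\rangle+w\bmod1,\quad w\sim\mathcal N(0,\tau^2).$$
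No circuit of size $t^{C_2}$ that reads only the first $t$ digits of each number distinguishes these pairs from independent uniform pairs with advantage greater than $1/t$.

The second ingredient turns noise in the phase into noise in the observation. Taking the positive part of a signed kernel is the method of Lou et al. (2024; 2025). We construct the signed kernel by a complex shift.

**Lemma 11.** For all sufficiently small $\tau$ and all $\mu\in[0,1]$, there is a Markov kernel from $\mathbb T$ to $\mathbb R$ with the following property. For every $\vartheta\in\mathbb T$, its output on input $\vartheta+\mathcal N(0,\tau^2)\bmod1$ is within total variation $O(e^{-1/(50\tau)})$ of $\mathcal N(\mu\cos2\pi\vartheta,1)$. The constants are absolute.

These are proved in B.2.1 and B.2.2.

*Proof of Lemma 9.* We may assume that $\beta\ne0$. Since the circuit reads at most $t$ samples, we may also assume that $n\le t$.

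Suppose that some $l\in S$ involves a coordinate of the test point that the circuit does not read. Then each $\hat f_j$ is orthogonal to $\cos2\pi\langle l,\cdot\rangle$, and the risk at $f^l$ is at least $\|\beta\|^2/2$. Otherwise, restrict to the $d\le t$ input coordinates that the circuit reads, so that $S\subset\{0,1\}^d$.

We will build a distinguisher of size $t^{C_2}$ for an absolute constant $C_2$. Take the corresponding $\nu$ and $\tau$ from Lemma 10. Since $q_\nu\le2\nu^4$, we have $t^2q_\nu^\nu\le t^{C_1\log\log t}$ for a suitable $C_1$. Moreover,
$$\nu^{-3}\le\tau\le2/(\log_2t)^2 .$$
Denote the given pairs by $(x^{(i)},z^{(i)})$, $0\le i\le n$. All $o(1)$ terms below are as $t\to\infty$, uniformly in $S$, $\beta$, $j$ and the estimator.

*Step 1: simulating the outputs.* Partition $\mathbb T$ into equal dyadic cells of length $\Delta\in(t^{-2}/2,t^{-2}]$. For $i\ge1$, replace $z^{(i)}$ by a uniform point of its cell. Apply Lemma 11 to this point, with $\mu=\|\beta\|/\sigma$, and call the result $Z_i$. With $\bar\beta=\beta/\|\beta\|$ and a fresh standard Gaussian sequence $\xi'$, put
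$$y^{(i)}=\sigma\big(Z_i\bar\beta+\xi'-\langle\bar\beta,\xi'\rangle\bar\beta\big).$$
If $Z_i$ had exactly the conditional law $\mathcal N(\mu\cos2\pi\langle l,x^{(i)}\rangle,1)$, then $(x^{(i)},y^{(i)})$ would be a regression sample from $f^l$.

The derivative of the wrapped Gaussian density has $L^1$ norm at most $1/\tau$. Averaging over cells therefore changes that density by at most $\Delta/\tau$ in $L^1$. For each $l$, the simulated data are thus within total variation
$$t\cdot O\big(\Delta/\tau+e^{-1/(50\tau)}\big)=o(1)$$
of true regression data.

*Step 2: the test.* Fix $j$ with $\beta_j>0$. Run the estimator on the simulated data with test point $x^{(0)}$. Let $G$ be $\hat f_j(x^{(0)})/\beta_j$ clipped to $[-1,1]$. Accept with probability $(1+G\cos2\pi z^{(0)})/2$, computed to accuracy $1/t$.

For uniform pairs, $z^{(0)}$ is independent of $G$, and the acceptance probability is $1/2+O(1/t)$. For the pairs of Lemma 10, integrating out the noise in $z^{(0)}$ shows that it is
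$$\frac12+\frac12e^{-2\pi^2\tau^2}\,\mathbb E\big[G\cos2\pi\langle l,x^{(0)}\rangle\big]+O(1/t).$$

*Step 3: the size of the test.* The law of $y^{(i)}$ depends only on the cell of $z^{(i)}$. We may therefore draw one output in advance for each $i$ and each cell, and store the at most $t$ bits of it that the estimator reads. This table has $O(t^4)$ bits.

By averaging, the table and all other randomness of the test can be fixed without decreasing its advantage. The result is a circuit of size $t^{C_2}$, with $C_2$ absolute, that reads only the first $t$ digits of each number.

*Step 4: the risk.* Lemma 10 now gives $\mathbb E[G\cos2\pi\langle l,x^{(0)}\rangle]=o(1)$. By Step 1, the same holds when the estimator receives true regression data. Clipping cannot increase the error. Averaging over $l\in S$, we obtain
$$\mathbb E\|\hat f_j-f_j^l\|_2^2\ \ge\ \beta_j^2\,\mathbb E\big(G-\cos2\pi\langle l,x^{(0)}\rangle\big)^2\ \ge\ \beta_j^2\Big(\frac12-o(1)\Big)\ \ge\ \frac{\beta_j^2}4 .$$
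Summing over $j$ proves the lemma. ∎

### B.2.1 PROOF OF LEMMA 10

Write $q=q_\nu$, $\tau_0=\nu^{-3}$ and $\tau_1^2=(1+k)\tau_0^2$. Then $\tau^2=(1+k)\tau_1^2$.

Draw $l\in S$, $A\in\mathbb Z_q^{\nu\times d}$ and $a'\in\mathbb Z_q^\nu$ once, uniformly and independently. For each pair, draw a fresh uniform $u\in\mathbb Z_q^\nu$ and a fresh $(e,e')\sim\mathcal N(0,\tau_1^2I_{d+1})$. Consider four ways to generate the pairs, all modulo 1:

* $H_0$: the pairs in the statement.
* $H_1$: $(A^\top u/q+e,\ \langle u,Al\rangle/q+e')$.
* $H_2$: $(A^\top u/q+e,\ \langle u,a'\rangle/q+e')$.
* $H_3$: uniform pairs.

*From $H_0$ to $H_1$.* Fix $l$ and put $w=e'-\langle l,e\rangle\sim\mathcal N(0,\tau^2)$. Given $w$, the vector $e$ is Gaussian with covariance
$$\tau_1^2\Big(I-\frac{ll^\top}{1+k}\Big)\succeq\tau_0^2I .$$
Hence $(e,w)$ has the law of $(e_0+\tilde e,w)$, where $e_0\sim\mathcal N(0,\tau_0^2I_d)$ is independent of a Gaussian pair $(\tilde e,w)$.

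Given a challenge $(A,v)$ from Assumption 3, draw $(\tilde e,w)$ and output
$$\big(v+\tilde e,\ \langle l,v+\tilde e\rangle+w\big).$$
If $v$ is uniform, this is a pair from $H_0$. If $v=A^\top u/q+e_0$, it is a pair from $H_1$. Pairs of either kind can also be generated from $A$ and $l$ alone. So we can pass from $H_0$ to $H_1$ one pair at a time, and each of the $n+1$ changes is an instance of Assumption 3.

*From $H_1$ to $H_2$.* For distinct $l,l'\in S$, we have $\Pr_A(Al=Al')=q^{-\nu}$. The leftover hash lemma (Håstad et al., 1999) then gives
$${\rm TV}\big((A,Al),(A,a')\big)\le\tfrac12\sqrt{q^\nu/|S|}\le\frac1{2t}.$$
The laws $H_1$ and $H_2$ arise from these two variables by the same randomized map, so they satisfy the same bound.

*From $H_2$ to $H_3$.* Each pair of $H_2$ is an LWE vector for the uniform matrix $(A\mid a')$, plus independent Gaussian noise of variance $\tau_1^2-\tau_0^2$. Adding this noise preserves the uniform law. Again, $n+1$ applications of Assumption 3 suffice.

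*Implementation by circuits.* In these reductions, each number passed to the distinguisher is a sum modulo 1 of $O(t)$ terms. Evaluate each term to $3t$ digits. Each exact number is uniform or has an independent Gaussian summand of variance at least $\tau_0^2$, so its density is $O(\nu^3)$. The probability that any of the $O(t^2)$ numbers has an error in its first $t$ digits is therefore $O(t^3\nu^32^{-2t})\le2^{-t}$.

Now fix, by averaging, all random choices other than the challenge. Each reduction becomes a circuit of size $t^{C'}$, where $C'$ depends only on $C_2$, because $\nu\le t$ for large $t$. Choose $C_3\ge1$ with $c_0C_3\ge\max\{C',3\}$. The total advantage is then at most
$$2(t+1)\big(t^{-3}+2^{1-t}\big)+\frac1{2t}\le\frac1t .$$
∎

### B.2.2 PROOF OF LEMMA 11

Let $\varphi$ be the standard normal density, extended to $\mathbb C$, and put
$$p(z,y)=\varphi(y-\mu\cos2\pi z).$$
This function is entire and 1-periodic in $z$. Also, $\int_{\mathbb R}p(z,y)\,dy=1$ for every complex $z$.

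Suppose that $|\operatorname{Im}z|\le\sqrt\tau$, and write $\mu\cos2\pi z=v_1+\mathrm iv_2$. For small $\tau$, we have $|v_2|\le\sinh(2\pi\sqrt\tau)\le7\sqrt\tau$. Moreover,
$$p(z,y)=\varphi(y-v_1)\,e^{v_2^2/2}\,e^{\mathrm iv_2(y-v_1)} .$$
The real part is nonnegative when $|y-v_1|\le1/(5\sqrt\tau)$, because $7/5<\pi/2$. Hence
$$\int|p(z,y)|\,dy\le2,\qquad\int(\operatorname{Re}p(z,y))_-\,dy\le4e^{-1/(50\tau)}.\tag{1}$$

Let $w,w'$ be independent $\mathcal N(0,\tau^2)$ variables. For real $z$, define
$$\mathcal K(z,y)=\mathbb E\big[\operatorname{Re}p(z+\mathrm iw',y)\,\mathbf 1\{|w'|\le\sqrt\tau\}\big].$$
Its integral in $y$ lies in $[1-2e^{-1/(2\tau)},1]$. By (1), its negative part has mass at most $4e^{-1/(50\tau)}$. Our Markov kernel is the normalized positive part of $\mathcal K(z,\cdot)$. It differs from $\mathcal K(z,\cdot)$ by $O(e^{-1/(50\tau)})$ in $L^1$, uniformly in $z$.

It remains to evaluate
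$$\mathbb E\,\mathcal K(\vartheta+w,y)=\operatorname{Re}\mathbb E\big[p(\vartheta+w+\mathrm iw',y)\,\mathbf 1\{|w'|\le\sqrt\tau\}\big].$$
The law of $w+\mathrm iw'$ is rotation invariant, and the disc $\{|w+\mathrm iw'|\le\sqrt\tau\}$ has probability $1-e^{-1/(2\tau)}$. By the mean value property, this disc contributes exactly $(1-e^{-1/(2\tau)})\,p(\vartheta,y)$. By (1), the rest of the strip contributes at most $2e^{-1/(2\tau)}$ in $L^1(dy)$. Since $p(\vartheta,\cdot)$ is the target density, the lemma follows. ∎

# C PROOFS OF THEOREM 3 AND COROLLARY 4

*Proof of Theorem 3.* The second inequality is Lemma 8, so we prove the first. Let $L$ be the smallest odd integer with $L\ge40\log t$. If $n<L$, the zero estimator suffices, since $I(n)\log t\gtrsim1$. Assume from now on that $n\ge L$.

*The estimator.* Put $\epsilon=2\epsilon_t$ and $\Lambda=\Lambda(\epsilon)$. By (F3), $|\Lambda|\le4t$. Let $\rho$ be the smallest power of two with
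$$\rho\ge\sqrt{8LV/n}+n^{-1/2}.$$
Then $1\le n\rho^2\lesssim\log t$, and only $O(\sqrt t)$ indices $j$ have $b_j>\rho$.

Form $L$ disjoint groups of $\lfloor n/L\rfloor\ge n/(2L)$ samples. For $b_j>\rho$ and $l\in\Lambda$, let $\tilde\theta_{jl}$ be the median of the group averages of $y_j\phi_l(x)$. Clip it to $[-B_2,B_2]$ and compute it to accuracy $1/t$. Put
$$\hat\theta_{jl}=\tilde\theta_{jl}\,\mathbf 1\{|\tilde\theta_{jl}|>2\rho\},$$
and estimate all other coefficients by zero.

*The risk.* By Chebyshev's inequality, a group average errs by more than $\sqrt{8LV/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/8}\le t^{-5}$. There are $O(t^{3/2})$ estimated coefficients. So, outside an event of probability $O(t^{-7/2})$, all of them satisfy $|\tilde\theta_{jl}-\theta_{jl}|\le\rho$.

In that case a retained coefficient has $|\theta_{jl}|>\rho$, and a discarded one has $|\theta_{jl}|\le3\rho$. Therefore
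$$|\hat\theta_{jl}-\theta_{jl}|\le3\min\{|\theta_{jl}|,\rho\}.$$
This inequality also holds when $b_j\le\rho$. Frequencies outside $\Lambda$ contribute at most $\Phi(\epsilon)$, by (F2). On the exceptional event, clipping bounds the loss by $O(t^{3/2})$. The risk is thus at most
$$9n\rho^2I_n(f^\circ)+\Phi(\epsilon)+O(t^{-2})\lesssim I(n)\log t+R_{\rm lin}(t).$$

*The size.* By monotonicity, if $l\in\Lambda$ and $|l'_i|\le|l_i|$ for all $i$, then $l'\in\Lambda$. Hence $\prod_i(2|l_i|+1)\le4t$. Each $l\in\Lambda$ therefore has $O(\log t)$ nonzero entries, each of size $O(t)$. We hardwire this list.

By Markov's inequality, all the $y_j^{(i)}$ that are used are at most $t^{10}$ in absolute value, except with probability $O(t^{-18})$. We add this to the exceptional event. Arithmetic with $O(\log t)$ digits then gives the required accuracy for the coefficients. It also evaluates $\hat f(x)$ to within $1/t$ in $\ell^2$, which does not affect the bound. There are $O(t^{5/2})$ arithmetic operations, comparisons and trigonometric evaluations, each needing $(\log t)^{O(1)}$ gates. The size is at most $t^3$ for large $t$. ∎

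*Proof of Corollary 4.* For (i), apply Theorem 3 with $t=\lceil n^{\max\{1,1/\delta\}}\rceil$ and use $R_*(n)\gtrsim1/n$.

For (ii), let the size be at most $t=n^D$ for an integer $D$. Given a large $m$, take the largest $n$ with $\lceil t^{C\log\log t}\rceil\le m$. Then $\log n\asymp\log m/\log\log m$. Since $R_{\rm lin}$ is nonincreasing, Theorem 2 gives $R_{\rm lin}(m)=O(n^{-\delta})$. ∎

# D PROOFS OF THEOREM 6 AND REMARK 7

Let $D(\epsilon)=\sup_{\gamma\in\Gamma}|\Lambda_\gamma(\epsilon)|$. The proofs reduce to the following count, which is proved in D.1.

**Lemma 12.** In the setting of Definition 4, as $T\to\infty$, we have $\log_2D(2^{-T})=(1+o(1))\,T/a^\dagger$ and
$$\log_2N(2^{-T})=(1+o(1))\times\begin{cases}T/\min\{\underline a,Q\}&\text{(mixed)},\\ T/a^\dagger+\omega T^\alpha&\text{(anisotropic)}.\end{cases}$$

*Proof of Theorem 6.* Put $T_m=\log_2(1/\epsilon_m)$. Since $N$ is finite, $T_m\to\infty$. By (F3) and Lemma 12,
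$$\log_2m=\begin{cases}(2+1/u+o(1))\,T_m&\text{in case (i)},\\ (\omega+o(1))\,T_m^\alpha&\text{in case (ii)}.\end{cases}$$
Theorem 1 now gives the stated linear risks.

Next let $\epsilon=n^{-a^\dagger/(2a^\dagger+1)}$, so that $D(\epsilon)/n=\epsilon^{2+o(1)}$. By (F2),
$$I(n)\le\sum_j\min\{b_j^2,\ \epsilon^2+D(\epsilon)/n\}=\epsilon^{2-r+o(1)}.$$
Conversely, spread squared norm $\min\{b_j^2,\epsilon^2\}$ equally over a largest set $\Lambda_\gamma(\epsilon)$. By (F1),
$$I(n)\ge\sum_j\min\{b_j^2,\ \epsilon^2,\ D(\epsilon)/n\}=\epsilon^{2-r+o(1)}.$$
Lemma 8 gives the lower bound on $R_*(n)$.

For the upper bound, apply Theorem 3 with $t\ge n$ so large that $R_{\rm lin}(t)\le1/n$. We can take $\log t=O(\log n)$ in case (i) and $\log t=O((\log n)^\alpha)$ in case (ii). This proves the rate for $R_*$ and both attainability claims.

Finally, in case (ii), Theorem 2 gives
$$R(n,t)\ge\exp\big(-O((\log t\,\log\log t)^{1/\alpha})\big).\tag{2}$$
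Taking $t=n^{O(1)}$ proves the first computational claim. If $R(n,t)\le n^{-\delta}$, then (2) forces $\log t\,\log\log t\gtrsim(\log n)^\alpha$, which proves the second. ∎

*Proof of Remark 7.* (a) Use the construction in D.1 with $j_0=0$. For each $k$-subset of $\{1,\dots,d\}$, it provides a pattern with $\gamma(s(l))=T$, where $l$ is the indicator of the subset. Choose $T\asymp(\log t\,\log\log t)^{1/\alpha}$ so that $\binom dk\ge t^{C_1\log\log t}$. Since $\alpha\eta>1$, we have $k\le\log_2t$ for large $t$.

The function $\beta_j\cos2\pi\langle l,\cdot\rangle$ occupies a single block. Its $\mathcal F^\gamma_{p,q}$ norm is therefore $2^T$ times its $L^p$ norm, which is at most $2^T\beta_j$. Apply Lemma 9 with $\beta=(2^{-T},0,0,\dots)$. For large $t$, these targets satisfy all the constraints, and (2) follows.

(b) Put $T=\max\{\underline a,Q\log_2n\}$. Any one coordinate $i\le n$ may be given $a_i=T$, with $a_{i'}=a^*_{i'+1}$ for $i'\ne i$. Hence $N(2^{-T})\ge n$ and $\epsilon_n\ge2^{-T}$. If $Q\asymp1/\log n$, then $T=O(1)$, and Theorem 1 gives $R_{\rm lin}(n)\asymp1$. ∎

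## D.1 PROOF OF LEMMA 12

Put
$$k=\lfloor(T/\underline a)^{1/\eta}\rfloor,\qquad d=\lfloor2^{(T/Q)^{1/\kappa}}\rfloor .$$
For $a\in\mathcal A$, at most $k$ coordinates have $a_i\le T$, and they all lie in $\{1,\dots,d\}$. Only these coordinates occur in $\Lambda_\gamma(2^{-T})$. Since $\eta>1$, we have $k\log T=o(T)$.

We have $a^*\in\mathcal A$. Also, $a_{(j)}\ge a_j^*$ for every $a\in\mathcal A$, because any $j$ indices include one that is at least $j$.

*Anisotropic smoothness.* The set $\Lambda_\gamma(2^{-T})$ is the box $\{l:|l_i|<2^{\lfloor T/a_i\rfloor}\text{ for all }i\}$. List its at most $k$ nontrivial coordinates in increasing order of $a_i$, and replace the $j$-th value of $a_i$ by $a_j^*$. This gives a larger box that depends only on the list and has at most $2^{T/a^\dagger+k}$ points. There are at most $(d+1)^k$ lists, and
$$k\log_2(d+1)=(1+o(1))\,\omega T^\alpha .$$
Both upper bounds follow.

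For the lower bounds, fix $j_0\ge0$ and let $T$ be large. For $E\subset\{j_0+1,\dots,d\}$ of size $k-j_0$, define
$$a_i=\begin{cases}a_i^*&(i\le j_0),\\ T&(i\in E),\\ a^*_{i+k}&\text{(otherwise)}.\end{cases}$$
Then $a_i\ge Q(\log_2i)^\kappa$ for all $i$. Assign rank $i$ to each $i\le j_0$, ranks $j_0+1,\dots,k$ to $E$, and rank $i+k$ to every other $i$. The ranks are distinct, and $a_i\ge\underline a\,({\rm rank})^\eta$. Hence $a\in\mathcal A$.

The box of $a$ contains at least $2^{\sum_{j\le j_0}(T/a_j^*-1)}$ frequencies that agree with the indicator of $E$ beyond coordinate $j_0$. Different sets $E$ give different frequencies, and
$$\log_2\binom{d-j_0}{k-j_0}\ge(k-j_0)\log_2\frac{d-j_0}k=(1-o(1))\,\omega T^\alpha .$$
Letting $T\to\infty$ and then $j_0\to\infty$ gives both lower bounds.

*Mixed smoothness.* For $M\ge1$, the number of $p$-tuples of positive integers with product at most $M$ is at most
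$$M\Big(\sum_{i\le M}1/i\Big)^p\le M(1+\log M)^p .$$

For fixed $a$, a frequency in $\Lambda_\gamma(2^{-T})$ is supported in a fixed set of at most $k$ coordinates. It satisfies $\prod_i\max\{1,|l_i|\}\le2^{T/\underline a}$. Signs and zeros contribute a factor of at most $3^k$. Hence $D(2^{-T})\le2^{T/\underline a+o(T)}$.

For the union, put $u=\min\{\underline a,Q\}$. On the support of $s$, we have $a_is_i\ge Q\log_2i+\underline a(s_i-1)$. Thus every $l\in\Lambda(2^{-T})$ satisfies
$$\prod_{i:\,l_i\ne0}i\,|l_i|\le2^{T/u+k}.$$
Such an $l$ is determined by at most $k$ signs and at most $2k$ positive integers with this product bound. Hence $N(2^{-T})\le2^{T/u+o(T)}$.

Conversely, the first coordinate of $a^*$ supplies at least $2^{\lfloor T/\underline a\rfloor}$ frequencies, so $N\ge D\ge2^{T/\underline a-1}$. Also, for $T\ge\underline a$, each coordinate $i\le2^{T/Q}$ can be given $a_i=T$. This yields $N(2^{-T})\ge\lfloor2^{T/Q}\rfloor$ and completes the proof. ∎
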